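# Minimax Estimation of Parallelly Tempered Distributions: A Curse of Codimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallelly tempered generative adversarial nets (PTGAN) are trained on convex interpolations of independent data points, each labeled with its mixing weight. However, it has not been determined how hard this target is to estimate in the 1-Wasserstein distance, which the critic is meant to approximate. This work finds the minimax rate for data of intrinsic dimension $s\ge3$ in $\mathbb R^d$, without any smoothness assumption. When $k$ points are interpolated with uniformly random weights, the rate from $n$ observations is $n^{-1/d_*}$, where
$$d_*=\max\{2,\ s/k,\ \min(s,d-s)\}.$$
The bounds match up to constants, or up to logarithms when the maximum is tied. Thus the codimension replaces the dimension once $s$ passes $d/2$. At a fixed interior weight the term $s/k$ disappears, and data on an unknown hypersurface give the rate $n^{-1/2}$ in every dimension. We also show that interpolating the observed pairs, as PTGAN does, is polynomially suboptimal when $d/2<s<d$ and $d\ge5$. Our upper bounds are attained by an adversarial estimator whose critic also chooses the distribution of the mixing partner.

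## 1 Introduction

A generative adversarial network (GAN) fits a generator to an unknown distribution $\mu$ on $\mathbb R^d$ by minimizing a discrepancy evaluated by a critic. To stabilize this procedure for multimodal $\mu$, Sohn and Song (2024) proposed PTGAN. It learns the joint law of $(Q^\alpha,\alpha)$, where $Q^\alpha=\alpha X+(1-\alpha)X'$ for independent $X,X'\sim\mu$ and a random weight $\alpha$. The same interpolation underlies Mixup (Zhang et al., 2018), but in PTGAN the whole family of interpolated distributions becomes the object to be estimated.

Sohn and Song bounded the estimation error by $O(n^{-1/2})$ in a neural distance, using $n/2$ disjoint pairs of observations. They gave a matching lower bound over all joint laws and noted that tempering may cost slightly more than learning $\mu$. Their norm-bounded critics give the order $n^{-1/2}$ for every bounded target, so the rate does not show whether interpolation makes estimation easier or harder. In the 1-Wasserstein distance $W_1$, either answer is plausible. Interpolation averages out sampling noise, but it can also double the dimension of the support.

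For $\mu$ itself, the $W_1$ theory is well developed. The rate for $s$-dimensional data is $n^{-1/s}$ when $s\ge3$ (Dudley, 1969; Singh and Póczos, 2018; Weed and Bach, 2019), and smoothness improves it (Niles-Weed and Berthet, 2022; Divol, 2022). Goldfeld et al. (2020) obtained the rate $n^{-1/2}$ after convolution with a known Gaussian. The closest studies treat the case where the smoothing distribution is the unknown $\mu$ itself. Frees (1994), Schick and Wefelmeyer (2004), and Giné and Mason (2007) established root-$n$ estimation of densities of sums and other functions of several observations under regularity conditions. Chesneau et al. (2013) derived adaptive $L^2$ rates for convolution powers by Fourier methods. In our setting, neither the data nor their interpolations need have a density.

This work determines the minimax rate of the tempered target from the dimension of the data alone. To our knowledge, the resulting dependence on the codimension has not been observed before. It also shows that the usual empirical targets lose a power of $n$ on a wide range of singular distributions.

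Section 2 defines the problem and the estimator. Section 3 gives the rates for randomized and fixed temperatures and compares them with the empirical targets of PTGAN. Section 4 discusses limitations. All proofs appear in the Supplementary Material (SM).

## 2 Estimation of Tempered Distributions

### 2.1 Target and assumptions

We allow $k\ge2$ interpolated points, an extension suggested by Sohn and Song (2024). Let $\Delta=\{w\in[0,1]^k:\sum_iw_i=1\}$. For finite signed measures $\sigma_1,\dots,\sigma_k$ on $\mathbb R^d$, denote by $B_w(\sigma_1,\dots,\sigma_k)$ the image of their product under $(x_1,\dots,x_k)\mapsto\sum_iw_ix_i$.

**Definition 1.** For a probability measure $\pi$ on $\Delta$, the *tempered law* of $\mu$ is
$$T_\pi\mu(dq,dw)=B_w(\mu,\dots,\mu)(dq)\,\pi(dw).$$
The *temperature* of $w$ is $a(w)=1-\max_iw_i$.

Our main interest is in $\pi_r=r\delta_{(1,0,\dots,0)}+(1-r)\mathrm{Unif}(\Delta)$ with $0\le r\le1$. For $k=2$ and $w=(\alpha,1-\alpha)$, the law $T_{\pi_r}\mu$ is the PTGAN target.

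Fix integers $0\le s\le t\le d$ with $t\ge3$. Let $\mathcal P$ be the class of probability measures $\mu$ on $[0,1]^d$ satisfying the following conditions.

- **(A1)** Lower dimension: every ball of radius $\delta>0$ has $\mu$-mass at most $M\delta^s$.
- **(A2)** Upper dimension: for $0<\delta\le1$, the support of $\mu$ is covered by at most $M\delta^{-t}$ balls of radius $\delta$.

For suitable $M$, these conditions hold for any bounded density on a finite union of compact $C^1$ submanifolds with dimensions between $s$ and $t$. The submanifolds are unknown and may intersect. The choice $(s,t)=(0,d)$ covers all distributions.

Throughout, $M\ge1$ exceeds a constant depending only on $(d,k)$. The positive constants $c,C$ depend only on $(d,k,M)$. Given i.i.d. observations $X_1,\dots,X_n\sim\mu$ with $n\ge2$, the minimax risk is
$$\mathcal R_n(\pi)=\inf_{\hat P}\sup_{\mu\in\mathcal P}\mathbf E\,W_1(\hat P,T_\pi\mu),$$
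where $\hat P$ ranges over all estimators whose values are probability measures on $[0,1]^d\times\Delta$.

### 2.2 Adversarial choice of the mixing partner

For a compactly supported signed measure $\sigma$ of total mass zero, let $\|\sigma\|_{\rm KR}$ be the supremum of $\int f\,d\sigma$ over 1-Lipschitz $f$. Then $W_1(\mu,\nu)=\|\mu-\nu\|_{\rm KR}$. Write $B_w^i(\sigma;\rho)$ for $B_w$ with $\sigma$ in position $i$ and the *partners* $\rho=(\rho_l)_{l\ne i}$ in the other positions. Define the seminorm
$$\|\sigma\|_\pi=\sum_{i=1}^k\ \sup_{\rho\in\mathcal P^{k-1}}\int\|B_w^i(\sigma;\rho)\|_{\rm KR}\,\pi(dw).\tag{1}$$
Here the adversary selects the partners as well as the critic, and it mixes the same partners into both distributions being compared.

Let $\mu_n$ be the empirical measure. Following the minimum distance principle (Yatracos, 1985), we choose $\tilde\mu\in\mathcal P$ such that
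$$\|\tilde\mu-\mu_n\|_\pi\le\inf_{\nu\in\mathcal P}\|\nu-\mu_n\|_\pi+1/n.\tag{2}$$

**Proposition 1.** We have $\|\sigma\|_\pi\le\|\sigma\|_{\rm KR}$, and $\tilde\mu$ can be chosen measurably. For every $\mu\in\mathcal P$,
$$W_1(T_\pi\tilde\mu,T_\pi\mu)\le\|\tilde\mu-\mu\|_\pi\le2\|\mu_n-\mu\|_\pi+1/n.$$

The estimate $T_\pi\tilde\mu$ is coherent across temperatures, because it is the tempered law of a single distribution.

## 3 Statistical Analysis

In what follows, set $m=\min\{t,d-s\}$ and $\bar m=\max\{m,2\}$.

### 3.1 Randomized temperature

Our main result gives the rate for the joint law.

**Theorem 1.** Let $d_*=\max\{2,t/k,m\}$. For all $0\le r\le1$,
$$c\left(rn^{-1/t}+n^{-1/d_*}\right)\le\mathcal R_n(\pi_r)\le C\left(rn^{-1/t}+\ell_n\,n^{-1/d_*}\right).$$
Here $\ell_n=1$ if exactly one of $2$, $t/k$, and $m$ equals $d_*$, and $\ell_n=(\log n)^{3/2}$ otherwise. The estimator $T_{\pi_r}\tilde\mu$ attains the upper bound.

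The term $rn^{-1/t}$ is the cost of the untempered component. The rest of the target is never harder in order than $\mu$, and it is polynomially easier exactly when $s+t>d$. For $s=t$, apart from the floor at $2$,
$$d_*=\begin{cases}s,&s\le d/2,\\ d-s,&d/2\le s\le kd/(k+1),\\ s/k,&s\ge kd/(k+1).\end{cases}$$
In the middle range, *data of higher dimension have an easier tempered law*, and interpolating more points does not improve the exponent.

The terms have an informal explanation. A partner spread over $s$ directions averages out the sampling noise along them, which leaves at most $d-s$ directions to be learned. This fails at temperatures below the sample spacing $n^{-1/t}$. Those temperatures have probability of order $n^{-(k-1)/t}$ and incur the error $n^{-1/t}$, which produces $n^{-k/t}$.

**Remark 1.** One may replace the seminorm in (2) by $n^{1/t}\|\cdot\|_{\rm KR}+\ell_n^{-1}n^{1/d_*}\|\cdot\|_{\pi_0}$. Its expectation at $\mu_n-\mu$ is bounded by SM A.3. The resulting single estimator therefore attains the upper bound for every $r$, and it is also rate optimal for $\mu$ itself.

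### 3.2 Fixed temperature

A user may want samples at one prescribed weight. To describe this case, define
$$\psi_n(a)=b\,(nb^t)^{-1/\bar m},\qquad b=\max\{a,n^{-1/t}\},\qquad 0\le a\le1.$$
This function is nonincreasing, with $\psi_n(0)=n^{-1/t}$ and $\psi_n(1)=n^{-1/\bar m}$.

**Theorem 2.** Let $w\in\Delta$, $a=a(w)$, and $N=\max\{na^t,1\}$. Then
$$c\,\psi_n(a)\le\mathcal R_n(\delta_w)\le C\,\psi_n(a)(\log eN)^\gamma,$$
where $\gamma=0$ if $m\le1$ or $m=t$, $\gamma=1$ if $m=2$, and $\gamma=1/m$ otherwise. The estimator $T_{\delta_w}\tilde\mu$ attains the upper bound.

The constants are uniform in $w$, so the theorem describes the whole passage from $\mu$ to its most tempered version. For example, data of dimension $s=t=d-1$ can be estimated only at the rate $n^{-1/(d-1)}$, whereas the law of $(X+X')/2$ can be estimated at the rate $n^{-1/2}$.

Both lower bounds follow from one inequality that holds for any distribution of the weights.

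**Proposition 2.** For every $\pi$ and every $0\le a\le1-1/k$,
$$\mathcal R_n(\pi)\ge c\,\pi\{w_1\ge1-a\}\,\psi_n(a).$$

The distributions in its proof are mixtures of two components on known flat pieces. Hence the lower bound does not come from uncertainty about the support.

### 3.3 Inefficiency of interpolating the observations

For $k=2$, Sohn and Song (2024) use two empirical targets. Their theory uses $n/2$ interpolated points from disjoint pairs. Their algorithm draws both endpoints from the sample, so its target is the all-pairs law $T_\pi\mu_n$. The next result limits the accuracy of both, even after reweighting or moving the atoms.

**Proposition 3.** Let $k=2$ and $p=\min\{2t,d\}$. There is $\mu\in\mathcal P$ such that
$$W_1(P,T_{\pi_0}\mu)\ge cn^{-1/(p+1)},\qquad W_1(T_{\pi_0}\nu,T_{\pi_0}\mu)\ge cn^{-2/p}$$
for all probability measures $P$ on $[0,1]^d\times\Delta$ and $\nu$ on $[0,1]^d$ supported on at most $n$ points.

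If $d\ge5$ and $d/2<s\le t<d$, then $d_*<d/2=p/2$. Both empirical targets are then polynomially suboptimal. Table 1 illustrates the gap.

*Table 1: The value $x$ in the worst-case rate $n^{-1/x}$ for $d=30$, $k=2$, and $t=s$. Smaller is better. Starred entries hold up to a logarithmic factor.*

| | $s=10$ | $s=15$ | $s=18$ | $s=22$ | $s=29$ |
|---|---|---|---|---|---|
| Minimax for $\mu$ | 10 | 15 | 18 | 22 | 29 |
| Disjoint pairs, uniform $\alpha$ | ≥ 21 | ≥ 31 | ≥ 31 | ≥ 31 | ≥ 31 |
| All pairs, uniform $\alpha$ | ≥ 10 | ≥ 15 | ≥ 15 | ≥ 15 | ≥ 15 |
| Minimax, uniform $\alpha$ | 10 | 15 | 12 | 11 | 14.5 |
| Minimax, $\alpha=1/2$ | 10 | 15 | 12\* | 8\* | 2 |

## 4 Discussion

Convex interpolation was introduced into PTGAN to ease optimization. Our results show that it never worsens the minimax $W_1$ rate, although it may double the dimension of the support. For data of dimension above $d/2$, the tempered part of the target is polynomially easier than the data. This gain does not extend to $\mu$ itself, and for fixed $r>0$ the untempered term eventually dominates.

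Several questions remain. The estimator (2) uses $(s,t,M)$, and no efficient algorithm for it is claimed. We have not determined the exact logarithmic factors in the tied cases of Theorem 1, or in Theorem 2 when $\gamma>0$. Finally, our upper bounds also hold for the marginal law in which the weight is hidden, but our lower bound uses critics that see the weight. We do not know the rate for that marginal law in the codimension range.

---

# Supplementary Material (SM)

## A Proof

### A.1 Proposition 1

If $f$ is 1-Lipschitz and $Y_l\sim\rho_l$ are independent, then $x\mapsto\mathbf Ef(w_ix+\sum_{l\ne i}w_lY_l)$ is $w_i$-Lipschitz. Hence
$$\|B^i_w(\sigma;\rho)\|_{\rm KR}\le w_i\|\sigma\|_{\rm KR},\tag{3}$$
and summing over $i$ gives $\|\sigma\|_\pi\le\|\sigma\|_{\rm KR}$. In particular, the criterion in (2) is $W_1$-continuous. Taking the first element satisfying (2) in a fixed $W_1$-dense sequence of $\mathcal P$ gives a measurable $\tilde\mu$.

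By multilinearity,
$$B_w(\nu,\dots,\nu)-B_w(\mu,\dots,\mu)=\sum_{i=1}^kB_w(\mu,\dots,\mu,\nu-\mu,\nu,\dots,\nu),\tag{4}$$
with $\nu-\mu$ in position $i$. A 1-Lipschitz function of $(q,w)$ is 1-Lipschitz in $q$ for each $w$. Thus (4) gives $W_1(T_\pi\nu,T_\pi\mu)\le\|\nu-\mu\|_\pi$ for $\mu,\nu\in\mathcal P$. The last inequality of the proposition follows from (2) and the triangle inequality. ∎

### A.2 Proposition 2

The proof is a variant of Assouad's method (Tsybakov, 2009). Interpolation makes different perturbations overlap. We handle this with critics that rise steeply and descend slowly in one coordinate.

**Hypotheses.** Let $b=\max\{a,n^{-1/t}\}$ and $N=nb^t\ge1$. Set
$$(h,\eta)=(b,N^{-1/2})\ \text{ if }m\le2,\qquad(h,\eta)=(bN^{-1/m},1)\ \text{ if }m\ge3.$$
Let $h_l=h$ for $l\le m$ and $h_l=b$ for $m<l\le t$. In all cases,
$$h_1=h\le h_l\le b\le1,\qquad\eta h=\psi_n(a),\qquad\prod_{l=1}^th_l=\frac1{n\eta^2}.$$
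Put $\omega=2^{-k-1}/k$, $x_0=3+3/\omega$, and $\Lambda=5kx_0$.

Identify $\mathbb R^t$ with the span of the first $t$ coordinates. Let $H_1,\dots,H_K$ be the boxes $z_j+\prod_l[0,h_l]$ contained in $[0,1]^t$ whose corners $z_j$ lie in $\prod_l\Lambda h_l\mathbb Z$. There are at least $1/(2\Lambda h_l)$ positions in direction $l$, so
$$K\ge(2\Lambda)^{-t}n\eta^2.$$
Cut $H_j$ in half along the first coordinate, and let $u_j^-,u_j^+$ be the uniform distributions on the halves. Thus $u_j^+$ is the translate of $u_j^-$ by $(h/2)\mathbf e_1$. Let $\lambda$ be uniform on $A=\{0\}^{d-s}\times[0,1]^s$. With $\beta=\eta\{8(2\Lambda)^t\}^{-1/2}\le1/2$, define
$$\mu_\epsilon=\frac\lambda2+\frac1{4K}\sum_{j=1}^K\left\{(1+\beta\epsilon_j)u_j^++(1-\beta\epsilon_j)u_j^-\right\},\qquad\epsilon\in\{-1,1\}^K.$$
The second component has density at most $(2\Lambda)^t$ on $[0,1]^t$. Since $s\le t$, every $\mu_\epsilon$ lies in $\mathcal P$ once $M$ exceeds a constant depending on $(d,k)$.

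**Posterior uncertainty.** Let $\mu_0$ be given by the same formula with $\epsilon=0$. Then $d\mu_\epsilon/d\mu_0=1+\sum_j\epsilon_jg_j$, where $g_j$ vanishes off $H_j$, $|g_j|\le\beta$, and $\int|g_j|\,d\mu_0=\beta/(2K)$. Two hypotheses differing in one sign therefore have $\chi^2$-divergence at most $4\beta^2/K\le1/(2n)$. Their $n$-fold products have Kullback–Leibler divergence at most $1/2$, and total variation distance at most $1/2$ by Pinsker's inequality.

Draw $\epsilon$ uniformly and the data from $\mu_\epsilon$. Given the data, draw $\epsilon'$ from the posterior, independently of $\epsilon$. Any randomized guess of $\epsilon_j$ errs with probability at least $1/4$. Hence $\mathcal J=\{j:\epsilon_j\ne\epsilon_j'\}$ satisfies
$$\mathbf E|\mathcal J|\ge K/4.$$
The boxes are disjoint, so the likelihood factorizes over $j$ and the posterior is a product measure. Consequently, given the data and $\epsilon+\epsilon'$, the signs $(\epsilon_j)_{j\in\mathcal J}$ are independent and uniform, and the other signs are fixed. The same holds for $\epsilon'$.

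**Critics.** Let $F$ be the continuous function with $F(x)=x$ on $[-3,3]$, slope $-\omega$ for $3<|x|<x_0$, and value zero for $|x|\ge x_0$. Let $G(x)=\min\{1,(4-|x|)_+\}$. Define
$$\zeta(w)=\left(1-\frac{2k}b(1-a-w_1)_+\right)_+,$$
$$D_j(q,w)=h\,\zeta(w)\,F\!\left(\frac{q_1-w_1z_{j1}}h\right)\prod_{l=2}^tG\!\left(\frac{q_l-w_1z_{jl}}{h_l}\right).$$
We have $\zeta=1$ when $w_1\ge1-a$. On the support of $\zeta$, we have $w_1\ge1/(2k)$ and $1-w_1\le2b$. Since $w_1\Lambda>2x_0$ there, the $D_j$ have disjoint supports. Each is $C$-Lipschitz in $(q,w)$ because $h\le h_l\le b$. Every sum of the $D_j$ with coefficients in $\{-1,0,1\}$ is thus $C$-Lipschitz.

The slope of $D_j$ in $q_1$ is at least $-\omega\zeta(w)$ everywhere. It equals $\zeta(w)$ on the *core*
$$\{q:|q_l-w_1z_{jl}|\le3h_l\text{ for all }l\le t\}.$$
If $\zeta(w)>0$, $y_1\in H_j$, and $y_2,\dots,y_k\in A$, then $\sum_iw_iy_i$ lies in the core. Indeed, the partners contribute nothing to the first $m\le d-s$ coordinates, and at most $2b=2h_l$ to each coordinate $m<l\le t$.

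**Effect of one sign.** Let $\epsilon^+$ and $\epsilon^-$ agree except that $\epsilon_j^\pm=\pm1$. Then
$$\mu_{\epsilon^+}-\mu_{\epsilon^-}=\frac\beta{2K}(u_j^+-u_j^-).$$
Apply (4) to this pair. The integral of $D_j(\cdot,w)$ against the $i$th term equals
$$\frac\beta{2K}\,\mathbf E\left[D_j\!\left(Y+\tfrac{w_ih}2\mathbf e_1,w\right)-D_j(Y,w)\right].$$
Here $Y=\sum_lw_lY_l$ has independent summands, $Y_i\sim u_j^-$, and each other $Y_l$ has law $\mu_{\epsilon^+}$ or $\mu_{\epsilon^-}$.

The increment is always at least $-\omega\zeta(w)w_ih/2$. For $i=1$, all partners lie in $A$ with probability at least $2^{1-k}$, and the increment then equals $\zeta(w)w_1h/2$. The sum over $i$ is therefore at least
$$\frac{\beta h}{4K}\zeta(w)\left(2^{1-k}w_1-\omega\right)\ge\frac{\beta h\omega}{4K}\zeta(w).$$
Writing $\Theta_j(\epsilon)=\int D_j\,dT_\pi\mu_\epsilon$, we obtain
$$\Theta_j(\epsilon^+)-\Theta_j(\epsilon^-)\ge\vartheta:=\frac{\beta h\omega}{4K}\,\pi\{w_1\ge1-a\}.\tag{5}$$

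**Conclusion.** The critic $\sum_{j\in\mathcal J}\epsilon_jD_j$ gives
$$C\,W_1(T_\pi\mu_\epsilon,T_\pi\mu_{\epsilon'})\ge\sum_{j\in\mathcal J}\left\{\epsilon_j\Theta_j(\epsilon)+\epsilon_j'\Theta_j(\epsilon')\right\}.$$
Given the data and $\epsilon+\epsilon'$, each of the two terms in braces has mean at least $\vartheta/2$ by (5). The right side thus has expectation at least $K\vartheta/4$.

The vectors $\epsilon$ and $\epsilon'$ have the same joint law with the data. For any estimator $\hat P$, the triangle inequality now yields
$$2\,\mathbf EW_1(\hat P,T_\pi\mu_\epsilon)\ge\mathbf EW_1(T_\pi\mu_\epsilon,T_\pi\mu_{\epsilon'})\ge c\,\eta h\,\pi\{w_1\ge1-a\}.$$
Since $\eta h=\psi_n(a)$, the proof is complete. ∎

### A.3 Theorems 1 and 2

For the upper bounds, Proposition 1 reduces the task to bounding $\mathbf E\|\tau\|_\pi$, where $\tau=\mu_n-\mu$ and $\mu\in\mathcal P$.

**Notation.** Let $\hat\sigma(\xi)=\int e^{-\mathrm i\xi\cdot x}\sigma(dx)$, and let $d\theta$ be surface measure on the unit sphere. Fix a position $i$ and abbreviate $\sigma_w=B_w^i(\tau;\rho)$. For every $l\ne i$,
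$$|\hat\sigma_w(\xi)|\le|\hat\tau(w_i\xi)|\,|\hat\rho_l(w_l\xi)|.\tag{6}$$
For $n^{-1/t}\le a\le1$, set $N=na^t$ and $R_j=2^j/a$. Define
$$\Omega_0=\{|\xi|\le R_0\},\qquad\Omega_j=\{R_j/2<|\xi|\le R_j\}\ \ (j\ge1),\qquad I_j(w)=\int_{\Omega_j}|\hat\sigma_w|^2\,d\xi.$$
We use two averages along rays,
$$\mathcal E_\sigma(U,\theta)=\frac1U\int_0^U|\hat\sigma(u\theta)|^2du,\qquad\mathcal E^\circ_\sigma(U,\theta)=\frac1U\int_{U/(4k)}^U|\hat\sigma(u\theta)|^2du.$$
By continuity, all suprema over $\rho$ below may be taken over a countable set.

#### A.3.1 Key lemmas

The first lemma is the classical Fourier consequence of (A1); see Mattila (2015).

**Lemma 1.** For $\nu\in\mathcal P$ and $U>0$,
$$\int_{|\xi|\le U}|\hat\nu|^2d\xi\le CU^{d-s},\qquad\int\mathcal E^\circ_\nu(U,\theta)\,d\theta\le CU^{-s}.$$

*Proof.* The first integral is at most
$$e^{1/2}\int|\hat\nu(\xi)|^2e^{-|\xi|^2/(2U^2)}d\xi=CU^d\iint e^{-U^2|x-y|^2/2}\,\nu(dx)\nu(dy).$$
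By (A1), the double integral is at most $\sum_{l\ge0}e^{-l^2/2}M\{(l+1)/U\}^s\le CU^{-s}$. The second claim follows in polar coordinates. ∎

The next lemma is what removes the logarithm under a random temperature. It shows that the noise level along a ray rarely exceeds $9/n$. Pooling frequencies for this purpose resembles block thresholding (Hall et al., 1998). Here the noise within a block can be strongly correlated, and (A1) limits the set of directions where that happens.

**Lemma 2.** For $1\le U\le n$,
$$\mathbf E\int\left(\mathcal E_\tau(U,\theta)-9/n\right)_+d\theta\le CU^{-s}/n.$$

*Proof.* We use the inequality of Bousquet (2002). Let $S=\sup_f\sum_{l=1}^nf(X_l)$ over a countable class with $\mathbf Ef(X_1)=0$, $|f|\le2$, and $\operatorname{Var}f(X_1)\le v$. Then, for $x>0$,
$$P\left(S>\mathbf ES+\sqrt{2x(nv+4\mathbf ES)}+2x/3\right)\le e^{-x}.$$
Since $\sqrt{8x\mathbf ES}\le\mathbf ES+2x$, this implies
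$$P\left(S>2\mathbf ES+\sqrt{2xnv}+3x\right)\le e^{-x}.\tag{7}$$

Fix $\theta$. In the complex Hilbert space $L^2([0,U],du/U)$, let $Y(x)$ be the unit vector $u\mapsto e^{-\mathrm iu\theta\cdot x}$. Take the functions $f(x)=\operatorname{Re}\langle g,Y(x)-\mathbf EY(X_1)\rangle$, with $g$ in a countable dense subset of the unit ball. Then $S=n\,\mathcal E_\tau(U,\theta)^{1/2}$ and $\mathbf ES\le\sqrt n$. Expanding the square and applying the Cauchy–Schwarz inequality gives
$$\mathbf E|\langle g,Y(X_1)\rangle|^2\le\left(\frac1{U^2}\int_0^U\!\!\int_0^U|\hat\mu((u-u')\theta)|^2du\,du'\right)^{1/2}\le\{2\mathcal E_\mu(U,\theta)\}^{1/2}=:v.$$
Let $Z=(S/\sqrt n-2)_+$ and $\kappa=s+1$. Integrating (7) gives $\mathbf EZ^{4\kappa}\le C(v^{2\kappa}+n^{-2\kappa})$. If $S^2/n>9$, then $Z>1$ and $S^2/n\le9Z^2\le9Z^{4\kappa}$. Therefore
$$\mathbf E\left(n\mathcal E_\tau(U,\theta)-9\right)_+\le C\left\{\mathcal E_\mu(U,\theta)^\kappa+n^{-2\kappa}\right\}.\tag{8}$$

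Since $0\le\mathcal E^\circ_\mu\le1$, Lemma 1 gives $\|\mathcal E_\mu^\circ(V,\cdot)\|_{L^\kappa(d\theta)}\le CV^{-s/\kappa}$ for all $V>0$. Moreover,
$$\mathcal E_\mu(U,\theta)=\sum_{l\ge0}(4k)^{-l}\,\mathcal E_\mu^\circ\big((4k)^{-l}U,\theta\big).$$
Minkowski's inequality and $s/\kappa<1$ yield $\int\mathcal E_\mu(U,\theta)^\kappa d\theta\le CU^{-s}$. Integrate (8) over $\theta$ and use $n^{-2\kappa}\le U^{-s}$. ∎

The third lemma combines the multiscale argument of Dudley (1969) with Fourier smoothing of $W_1$, as in Bobkov and Ledoux (2021). The Fourier step is localized near the data to obtain the correct dependence on the temperature.

**Lemma 3.** We have $\mathbf E\|\tau\|_{\rm KR}\le Cn^{-1/t}$. For each $n^{-1/t}\le a\le1$, there is a random variable $\Gamma_a$ with $\mathbf E\Gamma_a\le CaN^{-1/2}$ such that, almost surely,
$$\|\sigma_w\|_{\rm KR}\le\Gamma_a+Ca2^{-J}+C\left(a^{d-t}\sum_{j=0}^JR_j^{-2}I_j(w)\right)^{1/2}$$
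for all integers $J\ge0$, all $w$ with $a(w)\le a$, and all $\rho\in\mathcal P^{k-1}$.

*Proof.* Let $\varphi_\delta$ be the uniform density on the centered ball of radius $\delta$, and set $\Gamma_a=\|\tau*\varphi_a\|_{\rm KR}$. For $\delta\le2$, (A2) shows that $\tau*\varphi_\delta$ is supported in a set of volume at most $C\delta^{d-t}$. Also, $\mathbf E\|\tau*\varphi_\delta\|_2^2\le C\delta^{-d}/n$. Hence
$$\mathbf E\|\tau*\varphi_\delta\|_1\le C(n\delta^t)^{-1/2}.$$
Any finite signed measure satisfies $\|\sigma-\sigma*\varphi_\delta\|_{\rm KR}\le\delta\,|\sigma|(\mathbb R^d)$. Passing through $\tau*\varphi_\delta*\varphi_{2\delta}$ gives
$$\|\tau*\varphi_\delta-\tau*\varphi_{2\delta}\|_{\rm KR}\le2\delta\|\tau*\varphi_\delta\|_1+\delta\|\tau*\varphi_{2\delta}\|_1.$$
Sum over $\delta=a,2a,\dots$ until reaching a scale $\delta\in[1,2)$, where $\|\tau*\varphi_\delta\|_{\rm KR}\le C\|\tau*\varphi_\delta\|_1$. Since $t>2$, the geometric series gives $\mathbf E\Gamma_a\le CaN^{-1/2}$. The first claim follows from $\|\tau\|_{\rm KR}\le2a+\Gamma_a$ with $a=n^{-1/t}$.

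For the second claim, assume $w_i>0$, since otherwise $\sigma_w=0$. Let $f$ be 1-Lipschitz. We have $\sigma_w*\varphi_{w_ia}=B_w^i(\tau*\varphi_a;\rho)$, so (3) implies
$$\int f*\varphi_{w_ia}\,d\sigma_w\le\Gamma_a.$$
The remainder $f-f*\varphi_{w_ia}$ is bounded by $a$ and is 2-Lipschitz. Multiply it by $(1-\operatorname{dist}(\cdot,\operatorname{supp}\sigma_w)/a)_+$ and call the product $g$. This leaves its integral against $\sigma_w$ unchanged. The function $g$ is bounded by $a$ and is 3-Lipschitz.

An interpolated point lies within $a\sqrt d$ of its endpoint of largest weight. That endpoint lies in the support of $\mu$ or of one fixed partner. By (A2), the support of $g$ thus has volume at most $Ca^{d-t}$. Plancherel's theorem gives
$$\int(a^{-2}+|\xi|^2)|\hat g(\xi)|^2d\xi\le Ca^{d-t}.$$
Fix a Schwartz function $\Phi$ whose Fourier transform is supported in the unit ball and satisfies $|\hat\Phi|\le\hat\Phi(0)=1$. Convolving $g$ with $R_J^d\Phi(R_J\,\cdot)$ changes it by at most $C/R_J$ uniformly. Since $|\sigma_w|(\mathbb R^d)\le2$, Fourier inversion and the Cauchy–Schwarz inequality give
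$$\left|\int g\,d\sigma_w\right|\le\frac C{R_J}+C\left(a^{d-t}\int_{|\xi|\le R_J}\frac{|\hat\sigma_w(\xi)|^2}{a^{-2}+|\xi|^2}\,d\xi\right)^{1/2}.$$
Finally, $a^{-2}+|\xi|^2\ge R_j^2/4$ on $\Omega_j$. ∎

It remains to bound $I_j$ uniformly over the partners. Let $\Delta_a=\{w:a/2<a(w)\le a\}$. Since $\pi_0\{w_1\ge1-a\}=a^{k-1}$, we have $\pi_0\{a(w)\le a\}\le ka^{k-1}$. The change of variables in part (ii) is the device from Kaufman's (1968) proof of Marstrand's projection theorem.

**Lemma 4.** Suppose $n^{-1/t}\le a\le1$ and $R_j\le n$.

(i) If $a(w)=a$, then $\mathbf E\sup_\rho I_j(w)\le C(1+j)R_j^d2^{-js}/n$.

(ii) $\mathbf E\sup_\rho\int_{\Delta_a}I_j(w)\,\pi_0(dw)\le Ca^{k-1}R_j^d2^{-js}/n$.

*Proof.* Both parts use the elementary inequality
$$xz\le yz+(x-y)_+\qquad(x,y\ge0,\ 0\le z\le1).\tag{9}$$

(i) Some $l\ne i$ has $w_l\ge a/k$. By Lemma 1,
$$\int_{\Omega_j}|\hat\rho_l(w_l\xi)|^2d\xi\le CR_j^d(w_lR_j)^{-s}\le CR_j^d2^{-js}.$$
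Then (6) and (9) give
$$\sup_\rho I_j(w)\le CyR_j^d2^{-js}+\int_{\Omega_j}\left(|\hat\tau(w_i\xi)|^2-y\right)_+d\xi.$$
Hoeffding's inequality for the real and imaginary parts gives $P(|\hat\tau(\xi)|^2>x)\le4e^{-nx/4}$ at every frequency. The last integrand therefore has mean at most $16e^{-ny/4}/n$. Choose $y=4js/n$.

(ii) For $j=0$, use (6) and $\mathbf E|\hat\tau|^2\le1/n$. Let $j\ge1$. Split $\Delta_a$ according to the $k!$ orderings of the weights. After relabeling positions, it suffices to treat $w_1\ge\dots\ge w_k$ with $i$ arbitrary. On this region,
$$w_1\ge1/k,\qquad a/(2k)\le w_2\le a,\qquad w_3,\dots,w_k\le a.$$
The measure $\pi_0$ has constant density in the coordinates $(w_2,\dots,w_k)$.

Put $i'=\max\{i,2\}$, and apply (6) with the index $l$ for which $\{i,l\}=\{1,i'\}$. Fix the $k-2$ weights other than $w_1$ and $w_{i'}$. They range over a set of volume at most $a^{k-2}$, and they determine $w_1+w_{i'}\ge1/k$. Write $\xi=\varrho\theta$. The map
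$$(\varrho,w_{i'})\longmapsto(u,v)=(w_i\varrho,\ w_l\varrho)$$
is injective, and its Jacobian has absolute value $(w_1+w_{i'})\varrho$. Thus $\varrho^{d-1}d\varrho\,dw_{i'}\le kR_j^{d-2}du\,dv$.

Set $(U,V)=(R_j,2^j)$ if $i=1$, and $(U,V)=(2^j,R_j)$ otherwise. In both cases $u\in[0,U]$, $v\in[V/(4k),V]$, and $UV=aR_j^2$. The integral of $I_j$ over the ordered region is therefore at most
$$Ca^{k-1}R_j^d\int\mathcal E_\tau(U,\theta)\,\mathcal E^\circ_{\rho_l}(V,\theta)\,d\theta.$$
By (9) with $y=9/n$ and Lemma 1, the last integral is at most
$$\frac{CV^{-s}}n+\int\left(\mathcal E_\tau(U,\theta)-9/n\right)_+d\theta.$$
This bound does not involve $\rho$. By Lemma 2, its expectation is at most $C(U^{-s}+V^{-s})/n\le C2^{-js}/n$. ∎

#### A.3.2 Proof of Theorem 1

**Lower bound.** We have $\pi_r\{w_1\ge1-a\}=r+(1-r)a^{k-1}\ge\max\{r,a^{k-1}\}$. Apply Proposition 2 with $a=0$, $a=n^{-1/t}/2$, and $a=1/2$. This gives the lower bounds $crn^{-1/t}$, $cn^{-k/t}$, and $cn^{-1/\bar m}$, respectively. Their maximum has the stated order.

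**Upper bound.** If $m=t$, then $d_*=t$, and $\mathbf E\|\tau\|_{\pi_r}\le\mathbf E\|\tau\|_{\rm KR}\le Cn^{-1/t}$ suffices. Assume $m=d-s<t$. Since $\|\tau\|_{\pi_r}\le r\|\tau\|_{\rm KR}+\|\tau\|_{\pi_0}$, it remains to treat $r=0$. Observe that
$$a^{d-t}R_j^{d-2}2^{-js}/n=a^2\,2^{j(m-2)}/N.\tag{10}$$
Also, $2^J\le N^{1/2}$ implies $R_J\le n^{1/2+1/t}\le n$, so Lemma 4 applies to all $j\le J$.

Integrate Lemma 3 over $\Delta_a$. The Cauchy–Schwarz inequality in $w$, Jensen's inequality, Lemma 4(ii), and (10) give
$$\mathbf E\sup_\rho\int_{\Delta_a}\|\sigma_w\|_{\rm KR}\,d\pi_0\le Ca^k\left[2^{-J}+N^{-1/2}\Big(\sum_{j=0}^J2^{j(m-2)}\Big)^{1/2}\right].$$
The contribution of $\Gamma_a$ is absorbed by the term $j=0$. Choose $J$ with $2^J\le N^{1/\bar m}<2^{J+1}$. The right side is then at most $Ca^kN^{-1/\bar m}L(N)$, where $L(N)=(\log eN)^{1/2}$ if $m=2$ and $L(N)=1$ otherwise.

Sum over $i$ and over the dyadic values $a=2^{-l}\in[n^{-1/t},1]$. The remaining weights have $a(w)<n^{-1/t}$, so their probability is at most $kn^{-(k-1)/t}$. By (3) and Lemma 3, they contribute at most $Cn^{-k/t}$. Writing $N_l=n2^{-lt}$, we obtain
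$$\mathbf E\|\tau\|_{\pi_0}\le Cn^{-k/t}\left[1+\sum_{l\ge0:\,N_l\ge1}N_l^{\,k/t-1/\bar m}L(N_l)\right].$$
There are three cases.

- If $t/k>\bar m$, the sum is bounded, and the result is $Cn^{-k/t}$.
- If $t/k<\bar m$, the result is $Cn^{-1/\bar m}L(n)$. The factor $L(n)$ differs from $1$ only if $m=2$, which is then a tied case.
- If $t/k=\bar m$, the maximum defining $d_*$ is tied, and the result is at most $Cn^{-1/\bar m}(\log n)^{3/2}$.

Proposition 1 completes the proof. ∎

#### A.3.3 Proof of Theorem 2

For the lower bound, relabel so that $w_1$ is the largest weight and apply Proposition 2 with $a=a(w)$.

For the upper bound, suppose first that $m=t$ or $a<n^{-1/t}$. Then $\psi_n(a)=n^{-1/t}$, and Proposition 1 with the first claim of Lemma 3 suffices. Otherwise $m=d-s$, and Lemma 3, Lemma 4(i), and (10) give
$$\mathbf E\|\tau\|_{\delta_w}\le Ca\left[2^{-J}+N^{-1/2}\Big(\sum_{j=0}^J(1+j)2^{j(m-2)}\Big)^{1/2}\right]$$
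whenever $2^J\le N^{1/2}$.

If $m\le2$, choose $J$ with $2^J\le N^{1/2}<2^{J+1}$. The bracket is at most $CN^{-1/2}$ for $m\le1$, and at most $CN^{-1/2}\log eN$ for $m=2$.

If $m\ge3$, choose $J$ with $2^J\le(N/\log eN)^{1/m}<2^{J+1}$. This $J$ is nonnegative because $N\ge\log eN$. The sum is at most $C2^{J(m-2)}\log eN$, so the bracket is at most $C\{(\log eN)/N\}^{1/m}$.

Since $\psi_n(a)=aN^{-1/\bar m}\ge1/n$, Proposition 1 gives the stated bounds. ∎

### A.4 Proposition 3

Let $\lambda_1$ and $\lambda_2$ be uniform on $[0,1]^t\times\{0\}^{d-t}$ and $\{0\}^{d-t}\times[0,1]^t$, respectively. Then $\mu=(\lambda_1+\lambda_2)/2$ belongs to $\mathcal P$. Its tempered law dominates the measure
$$\Pi(dq,dw)=\tfrac14\,B_w(\lambda_1,\lambda_2)(dq)\,\mathbf 1\{1/4\le w_1\le3/4\}\,\pi_0(dw),$$
which has mass $1/8$. For such $w$, there are $p$ coordinates that are independent under $B_w(\lambda_1,\lambda_2)$ and have densities at most $4$. Every ball of radius $\delta$ thus has $B_w(\lambda_1,\lambda_2)$-mass at most $(8\delta)^p$.

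It follows that the $\delta$-neighborhood of the support of $P$ has $\Pi$-mass at most $Cn\delta^{p+1}$. Next, suppose $(q,w)$ is within $\delta$ of the support of $T_{\pi_0}\nu$. Then $q$ is within $C\delta$ of one of the at most $n^2$ points $w_1x+w_2y$ with $x,y\in\operatorname{supp}\nu$. This neighborhood therefore has $\Pi$-mass at most $Cn^2\delta^p$.

Take $\delta=cn^{-1/(p+1)}$ in the first case and $\delta=cn^{-2/p}$ in the second, with $c$ so small that these masses are at most $1/16$. Any coupling with $T_{\pi_0}\mu$ must then move mass at least $1/16$ over a distance at least $\delta$. ∎
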